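# On the unavoidable cost of high-dimensional calibration in survey sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the number $p$ of calibration variables is proportional to the sample size $n$, the variance of the generalized regression estimator is governed by the population mean of the g-weights. Its limit is known for Gaussian covariates. For a general population, the available lower bound allows calibration to cost nothing. We ask how cheap calibration can be on the most favourable population. We prove an exact identity for the expected effective sample size after calibration, valid for every finite population and every Poisson design. It leads to an explicit bound that holds with exponentially high probability and extends to high-entropy designs, with no condition on the covariates except full rank. With small inclusion probabilities, at most $n-p+o(n)$ effective units remain, so Gaussian covariates are the best case. With a non-negligible sampling fraction $\pi$, they remain the best case among regular populations whose hat matrix has small off-diagonal entries. They are, however, beaten by centrally symmetric populations. For $p/n<1-\pi/2$, these come within $n\pi^2/4$ effective units of our bound.

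**Key words:** Calibration; Effective sample size; g-weights; Generalized regression estimator; Godambe–Joshi bound; High-entropy design.

## 1 Introduction

Calibration adjusts survey weights so that they reproduce the known totals of $p$ auxiliary variables (Deville and Särndal, 1992). Its best known instance is the generalized regression (GREG) estimator. For fixed $p$, the adjustment is asymptotically free: under a linear model, the GREG estimator attains the lower bound of Godambe and Joshi (1965). This may fail when $p$ grows with the sample size; see, e.g., Chauvet and Goga (2022).

Eustache et al. (2025) studied the regime $p/n\to\kappa\in(0,1)$ under Bernoulli sampling with rate $\pi$. They expressed both the variance of the GREG estimator and the bias of its Taylor variance estimator through the population mean $\overline G$ of the g-weights. Bouhadra and Dagdoug (2026) proved that $\overline G\to(1-\pi\kappa)/(1-\kappa)$ for Gaussian covariates. For a general population they obtained $\overline G\geqslant 1+o_{\mathbb P}(1)$, and noted that the behavior of $\overline G$ is generally unknown. This leaves a basic question: *which finite populations are the cheapest to calibrate on, and how cheap can they be?*

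Three earlier results are close in spirit. Mourtada (2022) showed that Gaussian covariates are nearly the most favourable for least squares prediction with independent observations. His bound concerns a trace, that is, an average over all directions, whereas $\overline G$ concerns one direction in a fixed population. Dereziński and Warmuth (2018) computed the expected inverse Gram matrix for a fixed population, but under volume sampling, a design built from the covariates. Jonsson (2010) proved that a self-normalized sum of i.i.d. real variables has second moment at least one, with equality exactly for symmetric laws. Result 3.1 below is a multivariate, finite population counterpart of his theorem.

This paper makes three contributions. (i) We obtain an exact identity for the expected effective sample size under Poisson sampling. (ii) We derive a high-dimensional version of the Godambe–Joshi bound, valid for every population and every high-entropy design, with equal or unequal probabilities. (iii) We determine when the Gaussian value is attained within a regular class of populations, and we exhibit populations outside that class that do better and nearly attain our bound.

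The notation is as follows. The population is $U:=\{1,\dots,N\}$ and the parameter is $\mu_y:=N^{-1}\sum_{k\in U}y_k$. A sample $S$ of expected size $n$ is drawn by a non-informative design, with selection indicators $I_k$ and inclusion probabilities $\pi_k\in(0,1)$. Under Poisson sampling the $I_k$ are independent. Bernoulli sampling is the case $\pi_k\equiv n/N$. The subscripts $p$ and $m$ on expectations refer to the design and the model.

## 2 Calibration and the mean g-weight

The covariates $\mathbf x_k\in\mathbb R^p$, $p\geqslant2$, are fixed, and their first component is 1. They form the rows of the matrices $\boldsymbol X_U$ and $\boldsymbol X_S$, and $\boldsymbol X_U$ has rank $p$. The working model is

$$y_k=\mathbf x_k^\top\boldsymbol\beta+\epsilon_k,\qquad k\in U,\tag{1}$$

with uncorrelated errors of mean 0 and variance $\sigma^2$. The model serves only to translate statements about weights into statements about variances.

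An estimator $\widehat\mu_w:=\sum_{k\in S}w_ky_k$ is *calibrated* if its weights do not depend on the $y$-values and $\sum_{k\in S}w_k\mathbf x_k=\overline{\mathbf x}_U$, the population mean of the covariates. With equal inclusion probabilities, the GREG estimator has $w_k=g_k/n$, where

$$g_k:=n\,\overline{\mathbf x}_U^\top(\boldsymbol X_S^\top\boldsymbol X_S)^{-1}\mathbf x_k,\qquad \overline G:=\frac1N\sum_{k\in U}g_k .$$

Eustache et al. (2025) write $\mathbb E_{n,U}[g]$ for $\overline G$.

Let $\mathbf z_k\in\mathbb R^{p-1}$ hold the non-constant covariates, centred at their population means, and let $\boldsymbol Z_S$ have rows $\mathbf z_k^\top$, $k\in S$. Let $\boldsymbol P=(P_{k\ell})_{k,\ell\in S}$ be the orthogonal projector onto the column space of $\boldsymbol Z_S$, and put $h_k:=P_{kk}$. We define

$$n_{\rm eff}(S):=\min_{\mathbf b}\sum_{k\in S}(1-\mathbf z_k^\top\mathbf b)^2=|S|-\mathbf 1^\top\boldsymbol P\mathbf 1 .\tag{2}$$

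This quantity is defined for every sample, and it cannot decrease when units are added. When $\boldsymbol X_S$ has rank $p$, its hat matrix has entries

$$\widetilde h_{k\ell}=P_{k\ell}+u_ku_\ell,\tag{3}$$

where $\mathbf u$ is the unit vector proportional to $(\boldsymbol I-\boldsymbol P)\mathbf 1$.

The following elementary proposition shows that $n_{\rm eff}$ is the largest effective sample size, in the sense of Kish (1965), that calibrated weights can have.

**Proposition 2.1.** *If $\boldsymbol X_S$ has rank $p$, every calibrated estimator satisfies*

$$\mathbb E_m\big[(\widehat\mu_w-\mu_y)^2\big]=\sigma^2\Big(\sum_{k\in S}w_k^2-\frac1N\Big)\geqslant\sigma^2\Big(\frac1{n_{\rm eff}}-\frac1N\Big).\tag{4}$$

*With equal inclusion probabilities, the GREG estimator attains equality and $\overline G=n/n_{\rm eff}$.*

*Proof.* See Appendix A.1. ■

The Godambe–Joshi bound, minimized over the inclusion probabilities, is $V_{GJ}:=\sigma^2(1/n-1/N)$. Our question is therefore how close $n_{\rm eff}$ can be to $n$. We write

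$$\kappa:=\frac{p-1}{n},\qquad \overline\kappa:=\frac{\mathbb E_p[\operatorname{rank}\boldsymbol Z_S]}{n},\qquad e_G(\pi,\kappa):=\frac{1-\kappa}{1-\pi\kappa}.$$

By Lemma 2 of Bouhadra and Dagdoug (2026), $e_G$ is the limit of $n_{\rm eff}/n$ for Gaussian covariates under Bernoulli sampling.

## 3 Effective sample size: An exact identity

For $\pi\in[0,1)$ and $h\in[0,1]$, let

$$\Phi_\pi(h):=h\int_0^1\frac{1-\pi}{1-\pi+\pi t^{h}}\,dt.\tag{5}$$

This function is convex in $h$, and $\Phi_0(h)=h$; see Lemma 1.

The identity involves a random tilting of the inclusion probabilities. For $\lambda>0$, set

$$\boldsymbol A(S):=\boldsymbol Z_S^\top\boldsymbol Z_S+\lambda\boldsymbol I,\qquad K_{k\ell}(S):=\mathbf z_k^\top\boldsymbol A(S)^{-1}\mathbf z_\ell,\qquad k,\ell\in U .$$

The $N\times N$ matrix $\boldsymbol K$ is positive semidefinite. Given $S$, let $\boldsymbol\theta\in\mathbb C^{p-1}$ be a circular complex Gaussian vector with covariance $\boldsymbol A(S)^{-1}$. Put

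$$\gamma_k:=\mathbf z_k^\top\boldsymbol\theta,\qquad a_k:=\frac{\pi_ke^{-|\gamma_k|^2}}{1-\pi_k+\pi_ke^{-|\gamma_k|^2}},\qquad k\in U.\tag{6}$$

**Result 3.1.** *Consider any finite population and any Poisson design. The limit $R:=\lim_{\lambda\downarrow0}\mathbb E[\mathbf a^\top\boldsymbol K\mathbf a]\geqslant0$ exists, and*

$$\mathbb E_p[n_{\rm eff}]=n-\mathbb E_p\Big[\sum_{k\in S}\Phi_{\pi_k}(h_k)\Big]-R.\tag{7}$$

*Under Bernoulli sampling, $R=0$ if and only if the population is centrally symmetric, that is, each vector $\mathbf z$ occurs among the $\mathbf z_k$ as often as $-\mathbf z$.*

*Proof.* See Appendix A.2. ■

Thus each sampled unit is charged an amount that depends only on its leverage and its inclusion probability. Asymmetry of the population can only add to the charge. The measure $n^{-1}\mathbb E_p\sum_{k\in S}\delta_{h_k}$ is a probability measure with mean $\overline\kappa$, so Lemma 1 and Jensen's inequality give the following.

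**Corollary 3.1.** *For every finite population and every Poisson design with $\max_k\pi_k\leqslant\pi<1$,*

$$\mathbb E_p[n_{\rm eff}]\leqslant n\{1-\Phi_\pi(\overline\kappa)\}.\tag{8}$$

**Remark 3.1.** Complex Gaussian integrals are a standard device for representing inverse determinants. Here, adding unit $k$ to the sample divides $K_{k\ell}$ by $1+K_{kk}$ and multiplies the normalizing constant of the density of $\boldsymbol\theta$ by the same factor. This cancellation allows $a_k$ to be exchanged for $I_k$ next to a factor $K_{k\ell}$; see Lemma 2.

## 4 Lower bound: High-entropy designs

The effective sample size need not concentrate around its mean, because a single outlying unit can change it by a multiple of $n$. Even so, exceeding the bound (8) is exponentially unlikely, uniformly over populations.

**Result 4.1.** *For all $\pi\in(0,1)$ and $\varepsilon>0$, there are constants $c,C>0$, depending only on $\pi$ and $\varepsilon$, with the following property. For every finite population and every Poisson design with $\max_k\pi_k\leqslant\pi$ and $\kappa\leqslant1$,*

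$$\mathbb P\Big(\operatorname{rank}\boldsymbol X_S=p\ \text{ and }\ \frac{n_{\rm eff}}n>1-\Phi_\pi(\kappa)+\varepsilon\Big)\leqslant Ce^{-cn}.\tag{9}$$

*Proof.* See Appendix A.3. ■

From now on we consider a sequence of populations and designs, with the index omitted, such that $n\to\infty$ and $\kappa\to\kappa_*\in[0,1)$. We use the following conditions.

**(A1)** With probability tending to one, $\boldsymbol X_S$ has rank $p$.

**(A2)** The design has Kullback–Leibler divergence $o(n)$ from some Poisson design that has expected size $n$ and whose largest inclusion probability tends to $\pi_*\in[0,1)$.

Condition (A2) is a weak form of high entropy. It holds whenever the design is obtained by conditioning such a Poisson design on an event of probability $e^{-o(n)}$. This covers simple random sampling without replacement, its stratified version with $o(n)$ strata, and rejective sampling (Hájek, 1964). It also covers the rejection of unbalanced samples (Fuller, 2009) from these designs, unless the acceptance rate is exponentially small.

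**Corollary 4.1.** *Assume (A1) and (A2).*

*i) We have $n_{\rm eff}/n\leqslant1-\Phi_{\pi_*}(\kappa_*)+o_{\mathbb P}(1)$. With equal inclusion probabilities,*

$$\overline G\geqslant\frac1{1-\Phi_{\pi_*}(\kappa_*)}-o_{\mathbb P}(1).$$

*ii) Suppose that $n/N\to\pi_*$, which is automatic when $\pi_*=0$. Then every calibrated estimator satisfies*

$$\frac{\mathbb E_m[(\widehat\mu_w-\mu_y)^2]}{V_{GJ}}\geqslant1+\frac{\kappa_*+\kappa_*^2}{1-(1-\pi_*)\kappa_*^2}-o_{\mathbb P}(1).\tag{10}$$

*Proof.* See Appendix A.4. ■

The bound in (10) is at least $1+\kappa_*+\kappa_*^2$ for every sampling fraction. For $\pi_*=0$ it equals $1/(1-\kappa_*)$, which Gaussian covariates attain. In that case our question has a complete answer. Within (A2), no population, no choice of unequal probabilities and no calibration distance improves on the Gaussian value.

**Remark 4.1.** Under Bernoulli sampling, Equation (21) of Eustache et al. (2025) states that the Taylor variance estimator has asymptotic bias factor $\{1-(1-\pi_*)\kappa_*\}/\overline G$. Under (A1), this factor is therefore at most

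$$\{1-(1-\pi_*)\kappa_*\}\{1-\Phi_{\pi_*}(\kappa_*)\}+o_{\mathbb P}(1)\tag{11}$$

for every population. For $\pi_*=0$, the bound is $(1-\kappa_*)^2$.

Their Remark 4.1 conjectures that the g-weights may fail to converge uniformly to 1 when $\kappa_*>0$. Since $n^{-1}\sum_{k\in S}(g_k-1)^2=\overline G-2+|S|/n$, Corollary 4.1 shows that this convergence always fails.

**Remark 4.2.** With independent normal errors, (10) also bounds the maximum over $\boldsymbol\beta$ of the anticipated mean squared error of any estimator, linear or not. Indeed, under the prior $\boldsymbol\beta\sim\mathcal N(0,\tau\boldsymbol I)$, the posterior variance of $\mu_y$ tends to the right side of (4) as $\tau\to\infty$, on every sample of full rank. Fatou's lemma then applies to the Bayes risk.

## 5 Sharpness: Non-negligible sampling fractions

In this section the design is Bernoulli with rate $\pi\to\pi_*\in[0,1)$. For $\pi_*,\kappa_*>0$, the bound $1-\Phi_{\pi_*}(\kappa_*)$ exceeds the Gaussian value $e_G(\pi_*,\kappa_*)$. We show that exceeding the Gaussian value requires strongly correlated pairs of residuals, and that some populations do exceed it.

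### 5.1 Populations with weakly correlated residuals

Let $\rho_{k\ell}^2:=P_{k\ell}^2/\{(1-h_k)(1-h_\ell)\}$, with $0/0:=0$, and define

$$\Lambda:=\mathbb E_p\Big[\sum_{k\neq\ell\in S}|P_{k\ell}|\,\rho_{k\ell}^2\Big].$$

**Result 5.1.** *For every finite population,*

$$\frac{\mathbb E_p[n_{\rm eff}]}n\leqslant e_G(\pi,\overline\kappa)-\pi(1-\pi)\,\mathbb E_p\Big[\frac1n\sum_{k\in S}(h_k-\overline\kappa)^2\Big]+\frac\Lambda n.\tag{12}$$

*Proof.* See Appendix A.5. ■

To describe the case of equality, we need two more conditions.

**(A3)** For some $c>0$, with probability tending to one, $\max_{k\in S}\widetilde h_{kk}\leqslant1-c$ and $n^{-1}\boldsymbol X_S^\top\boldsymbol X_S\succeq cN^{-1}\boldsymbol X_U^\top\boldsymbol X_U$.

**(A4)** $\max_{k\neq\ell\in S}|\widetilde h_{k\ell}|=o_{\mathbb P}(1)$.

**Result 5.2.** *Assume (A1) and (A3).*

*i) Under (A4), $\limsup\mathbb E_p[n_{\rm eff}]/n\leqslant e_G(\pi_*,\kappa_*)$.*

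*ii) If*

$$\frac1n\sum_{k\in S}(\widetilde h_{kk}-\kappa_*)^2=o_{\mathbb P}(1),\tag{13}$$

*then $\overline G\to1/e_G(\pi_*,\kappa_*)$ in probability.*

*iii) If (A4) holds and $\pi_*>0$, then (13) is also necessary for this convergence.*

*Proof.* See Appendix A.6. ■

Condition (13) is an averaged form of Assumption (H1S) of Eustache et al. (2025), which requires all leverages to approach $p/n$. Within this class, their assumption thus describes the most favourable populations. Part ii) also extends the Gaussian limit of Bouhadra and Dagdoug (2026) to fixed populations.

### 5.2 Mirrored populations

Let $N$ be even. A *mirrored Gaussian population* has $\mathbf z_{2j-1}=-\mathbf z_{2j}=\boldsymbol\zeta_j$, where $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_{N/2}$ are independent $\mathcal N(0,\boldsymbol I_{p-1})$ vectors. Units are still selected independently, so the design ignores the pairs.

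**Result 5.3.** *Let $\pi_*\in(0,1)$ and $0<\kappa_*<1-\pi_*/2$. For mirrored Gaussian populations, (A1) holds and*

$$\frac{n_{\rm eff}}n\xrightarrow{\ \mathbb P\ }e_M:=\frac{3-\kappa_*-\sqrt{(1+\kappa_*)^2-4\pi_*\kappa_*}}2 .$$

*Moreover, $e_M>e_G(\pi_*,\kappa_*)$ and*

$$0\leqslant\{1-\Phi_{\pi_*}(\kappa_*)\}-e_M\leqslant\min\Big(\frac{\pi_*^2}4,\frac1{64}\Big).\tag{14}$$

*Proof.* See Appendix A.7. ■

Here the probability refers to both the covariates and the sample. By Fubini's theorem, the same limit holds along some sequence of fixed populations.

**Remark 5.1.** Suppose instead that the mirror pairs are selected as clusters, each with probability $\pi$. Then $n_{\rm eff}=|S|$, and (A1) holds for $\kappa_*<1/2$. For fixed $\pi$, this design has divergence of order $n$ from Bernoulli sampling. Hence $o(n)$ cannot be replaced by $O(n)$ in (A2).

## 6 Numerical illustration

Table 1 evaluates the three formulas at $\kappa_*=1/2$. The bound previously available was $n_{\rm eff}/n\leqslant1+o_{\mathbb P}(1)$.

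| $\pi_*$ | Gaussian, $e_G$ | Mirrored, $e_M$ | Bound, $1-\Phi_{\pi_*}(1/2)$ |
|---|---|---|---|
| 0 | 0.50000 | 0.50000 | 0.50000 |
| 0.06 | 0.51546 | 0.52027 | 0.52031 |
| 0.30 | 0.58824 | 0.60774 | 0.60856 |
| 0.50 | 0.66667 | 0.69098 | 0.69315 |

Table 1: Limiting values of $n_{\rm eff}/n$, and the bound valid for all populations.

In the Bernoulli experiment of Eustache et al. (2025), $n=300$ and $\pi=0.06$. For $p=83$ and $p=203$, they report relative biases of $-46.0\%$ and $-88.5\%$ for the Taylor estimator. The bound (11), evaluated at $\kappa_*=p/n$, gives $-45.5\%$ and $-87.3\%$. Their findings are thus close to the mildest that any population can produce in large samples.

## 7 Final remarks

Under a high-entropy design, calibration on a number of variables proportional to $n$ has a cost that no population avoids. For small inclusion probabilities, the smallest possible variance inflation is exactly $1/(1-\kappa_*)$. To avoid it, the design must give up entropy of order $n$, for instance by balancing the sample at the selection stage.

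For $\pi_*>0$, we have not determined the exact optimum over all populations. When $\kappa_*<1-\pi_*/2$, it lies in the narrow interval given by (14), and we conjecture that it equals $e_M$ for small $\pi_*$. For larger $\kappa_*$, our bound remains valid, but we have no matching example.

## References

Bouhadra, K. and Dagdoug, M. (2026). High-dimensional variance estimation for the generalized regression estimator. *arXiv:2607.05570*.

Chauvet, G. and Goga, C. (2022). Asymptotic efficiency of the calibration estimator in a high-dimensional data setting. *Journal of Statistical Planning and Inference*, 217:177–187.

Dereziński, M. and Warmuth, M. K. (2018). Reverse iterative volume sampling for linear regression. *Journal of Machine Learning Research*, 19(23):1–39.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87:376–382.

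Eustache, E., Dagdoug, M., and Haziza, D. (2025). On high-dimensional variance estimation in survey sampling. *Scandinavian Journal of Statistics*, 52(2):924–959.

Fuller, W. A. (2009). Some design properties of a rejective sampling procedure. *Biometrika*, 96:933–944.

Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations. I. *Annals of Mathematical Statistics*, 36:1707–1722.

Hájek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Annals of Mathematical Statistics*, 35:1491–1523.

Jonsson, F. (2010). On the quadratic moment of self-normalized sums. *Statistics & Probability Letters*, 80:1289–1296.

Kish, L. (1965). *Survey Sampling*. Wiley, New York.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 50:2157–2178.

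Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9.

Silverstein, J. W. (1985). The smallest eigenvalue of a large dimensional Wishart matrix. *Annals of Probability*, 13:1364–1368.

# Appendices

## A Proofs

The proofs use Lemmas 1 and 2 of Appendix B. For a sample $S$, let $\mathbf b(S)$ be the minimizer of smallest norm in (2), and put $r_k(S):=1-\mathbf z_k^\top\mathbf b(S)$ for $k\in U$. Then

$$\sum_{k\in S}r_k=\sum_{k\in S}r_k^2=n_{\rm eff},\qquad\sum_{k\in U}r_k=N.\tag{15}$$

### A.1 Proof of Proposition 2.1

Calibration means $\mathbf 1^\top\mathbf w=1$ and $\boldsymbol Z_S^\top\mathbf w=\mathbf 0$. Hence $\widehat\mu_w-\mu_y=\sum_{k\in U}(I_kw_k-1/N)\epsilon_k$, which gives the equality in (4).

Next, $1=\sum_{k\in S}r_kw_k\leqslant n_{\rm eff}^{1/2}\|\mathbf w\|$, with equality for $w_k=r_k/n_{\rm eff}$. These are the only calibrated weights in the column space of $\boldsymbol X_S$, so they equal $g_k/n$.

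Both $g_k$ and $r_k$ are linear in $\mathbf x_k$, and $\boldsymbol X_S$ has rank $p$. Therefore $g_k=nr_k/n_{\rm eff}$ on all of $U$, and (15) gives $\overline G=n/n_{\rm eff}$. ■

### A.2 Proof of Result 3.1

Lemma 2 with $F\equiv1$ shows that $R$ exists and that

$$R=\mathbb E\Big[\sum_{k\neq\ell\in S}P_{k\ell}+\sum_{k\in S}h_ka_k\Big]=\mathbb E\Big[\mathbf 1^\top\boldsymbol P\mathbf 1-\sum_{k\in S}h_k(1-a_k)\Big].$$

Given $S$, the variable $|\gamma_k|^2$ is exponential with mean $h_k$. Thus $e^{-|\gamma_k|^2}$ is distributed as $t^{h_k}$ with $t$ uniform on $(0,1)$, and

$$h_k\,\mathbb E[1-a_k\mid S]=\Phi_{\pi_k}(h_k).\tag{16}$$

Together with (2), this proves (7).

Under Bernoulli sampling, $a_k=a(|\gamma_k|^2)$ for a single function $a$. If the population is symmetric, then $\sum_{k\in U}a_k\mathbf z_k=\mathbf 0$ identically, so $R=0$.

Conversely, suppose that $R=0$. The sample $S=U$ has positive probability, and $\boldsymbol A(U)$ remains invertible at $\lambda=0$. Hence $\sum_ka(|\mathbf z_k^\top\boldsymbol\theta|^2)\mathbf z_k=\mathbf 0$ for almost all $\boldsymbol\theta$, and for all $\boldsymbol\theta$ by continuity.

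Group the non-zero $\mathbf z_k$ into classes of vectors equal up to sign, with class sums $\mathbf v_1,\mathbf v_2,\dots$. Choose $\boldsymbol\theta$ so that $|\mathbf z_k^\top\boldsymbol\theta|^2$ takes distinct values $t_1<t_2<\cdots$ on the classes. Rescaling $\boldsymbol\theta$ gives $\sum_ja(st_j)\mathbf v_j=\mathbf 0$ for all $s>0$. Since $a(t)\sim\pi e^{-t}/(1-\pi)$ as $t\to\infty$, letting $s\to\infty$ gives $\mathbf v_1=\mathbf 0$, then $\mathbf v_2=\mathbf 0$, and so on. The population is therefore symmetric. ■

### A.3 Proof of Result 4.1

Let $\mathcal A$ be the event in (9). We enlarge the sample slightly, as in the sprinkling arguments of percolation theory.

**Step 1: An inequality for the enlarged sample.** Fix $\delta\in(0,1/4)$, to be chosen in Step 3, with $\pi^+:=\pi/(1-\delta)\leqslant(1+\pi)/2$. Let $S^+$ be a Poisson sample with probabilities $\pi_k^+:=\pi_k/(1-\delta)$, and put $M:=|S^+|$. Let $J_k$, $k\in U$, be independent Bernoulli$(\delta)$ variables, independent of $S^+$. Then $S:=\{k\in S^+:J_k=0\}$ has the required design. In this proof, $\boldsymbol P$, $h_k$ and $a_k$ refer to $S^+$.

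Put $F(T):=\mathbb P(\mathcal A\mid S^+=T)\geqslant0$. For distinct $k,\ell\in T$,

$$F(T\setminus\{k\})=\mathbb E\Big[\mathbf 1_{\mathcal A}\frac{J_k}\delta\,\Big|\,S^+=T\Big],\qquad F(T\setminus\{k,\ell\})=\mathbb E\Big[\mathbf 1_{\mathcal A}\frac{J_kJ_\ell}{\delta^2}\,\Big|\,S^+=T\Big].$$

Let $\xi_k:=J_k/\delta-1$ and $b_k:=1+(1-a_k)\xi_k$. Apply Lemma 2 to $S^+$ and $F$. The left side of (23) is non-negative, so letting $\lambda\downarrow0$ gives

$$\mathbb E[\mathbf 1_{\mathcal A}Y]\geqslant0,\qquad Y:=\mathbb E_\gamma\Big[\sum_{k\neq\ell\in S^+}P_{k\ell}b_kb_\ell+\sum_{k\in S^+}h_ka_kb_k\Big],\tag{17}$$

where $\mathbb E_\gamma$ integrates over the Gaussian variables only.

**Step 2: Concentration of $Y$ given $S^+$.** Expanding and using (16), we get $Y=Y_0+\mathbf v^\top\boldsymbol\xi+\boldsymbol\xi^\top\boldsymbol B\boldsymbol\xi$, where

$$Y_0:=M-n_{\rm eff}(S^+)-\sum_{k\in S^+}\Phi_{\pi_k^+}(h_k),$$

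$$v_k:=2\,\mathbb E_\gamma[1-a_k]\sum_{\ell\neq k}P_{k\ell}+h_k\,\mathbb E_\gamma[a_k(1-a_k)].$$

The matrix $\boldsymbol B$ is the off-diagonal part of $\mathbb E_\gamma[\boldsymbol D\boldsymbol P\boldsymbol D]$, with $\boldsymbol D:=\operatorname{diag}(1-a_k)$.

The off-diagonal part of a matrix lying between $\boldsymbol 0$ and $\boldsymbol I$ has operator norm at most 1. Hence $\|\mathbf v\|\leqslant3\sqrt M$, $\|\boldsymbol B\|\leqslant1$ and $\|\boldsymbol B\|_F^2\leqslant M$. In particular, $|Y|\leqslant5M/\delta^2$.

Given $S^+$, the $\xi_k$ are independent, centred and bounded by $1/\delta$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, for an absolute constant $c_0>0$,

$$\mathbb P\big(|\boldsymbol\xi^\top\boldsymbol B\boldsymbol\xi|>t\mid S^+\big)\leqslant2\exp\Big\{-c_0\min\Big(\frac{\delta^4t^2}{\|\boldsymbol B\|_F^2},\frac{\delta^2t}{\|\boldsymbol B\|}\Big)\Big\}.$$

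Hoeffding's inequality applies to $\mathbf v^\top\boldsymbol\xi$, and Chernoff's inequality applies to $M$, whose mean is $n/(1-\delta)$. Hence the event

$$\mathcal E:=\{n\leqslant M\leqslant(1+3\delta)n,\ \ |Y-Y_0|\leqslant\varepsilon n/4\}$$

satisfies $\mathbb P(\mathcal E^c)\leqslant6e^{-c_1n}$, with $c_1>0$ depending only on $\delta$ and $\varepsilon$.

**Step 3: Conclusion.** On $\mathcal A$, we have $n_{\rm eff}(S^+)\geqslant n_{\rm eff}(S)$ and $\sum_{k\in S^+}h_k=p-1$. By Lemma 1 and Jensen's inequality,

$$\frac{Y_0}n\leqslant\frac Mn\Big\{1-\Phi_{\pi^+}\Big(\frac{\kappa n}M\Big)\Big\}-\{1-\Phi_\pi(\kappa)\}-\varepsilon .$$

By uniform continuity, we can choose $\delta$, depending only on $\pi$ and $\varepsilon$, so that the right side is at most $-\varepsilon/2$ on $\mathcal E$. Then $Y\leqslant-\varepsilon n/4$ on $\mathcal A\cap\mathcal E$. From (17) and the Cauchy–Schwarz inequality,

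$$\frac{\varepsilon n}4\,\mathbb P(\mathcal A\cap\mathcal E)\leqslant\frac5{\delta^2}\,\mathbb E[M^2]^{1/2}\,\mathbb P(\mathcal E^c)^{1/2}.$$

Since $n\geqslant p-1\geqslant1$, we have $\mathbb E[M^2]\leqslant4n^2$. Adding $\mathbb P(\mathcal E^c)$ to the resulting bound gives (9). ■

### A.4 Proof of Corollary 4.1

Let $\mathcal P$ be the design and $\mathcal P_0$ the Poisson design in (A2). For any event $\mathcal A$, the data processing inequality gives

$$\mathcal P(\mathcal A)\log\{1/\mathcal P_0(\mathcal A)\}\leqslant\mathrm{KL}(\mathcal P\,\|\,\mathcal P_0)+\log2 .$$

Take the event in (9), with any fixed $\pi\in(\pi_*,1)$ and $\varepsilon>0$. Then $\mathcal P(\mathcal A)\to0$. Part i) follows from (A1), the continuity of $\Phi$ and Proposition 2.1.

By (4), the left side of (10) is at least $(n/n_{\rm eff}-n/N)/(1-n/N)$. By part i) and Lemma 1 i),

$$\frac{n_{\rm eff}}n\leqslant\frac{1-(1-\pi_*)\kappa_*^2}{1+(1-\pi_*)\kappa_*}+o_{\mathbb P}(1).$$

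Substitution gives (10). ■

### A.5 Proof of Result 5.1

Fix $\lambda>0$. For $k\in U$, put

$$m_k:=1-K_{kk}(S\cup\{k\}),\qquad s_k:=\frac{\pi m_k}{1-\pi+\pi m_k}.$$

Neither quantity depends on $I_k$, and $(1-\pi)s_k=\pi m_k(1-s_k)$. We expand the inequality $\mathbb E_p[\mathbf s^\top\boldsymbol K\mathbf s]\geqslant0$.

**Diagonal terms.** The entry $K_{kk}$ equals $1-m_k$ if $k\in S$, and $(1-m_k)/m_k$ otherwise. Hence

$$\mathbb E_p[s_k^2K_{kk}]=\pi\,\mathbb E_p[s_k(1-m_k)]=\mathbb E_p[I_ks_kK_{kk}].$$

**Off-diagonal terms.** Condition on $T:=S\setminus\{k,\ell\}$, and put

$$u:=\{1+K_{kk}(T)\}^{-1},\quad v:=\{1+K_{\ell\ell}(T)\}^{-1},\quad d:=K_{k\ell}(T),\quad x:=d^2uv\in[0,1).$$

The Sherman–Morrison formula gives the following values.

| $(I_k,I_\ell)$ | $K_{k\ell}$ | $m_k$ | $m_\ell$ |
|---|---|---|---|
| $(0,0)$ | $d$ | $u$ | $v$ |
| $(1,0)$ | $du$ | $u$ | $v/(1-x)$ |
| $(0,1)$ | $dv$ | $u/(1-x)$ | $v$ |
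| $(1,1)$ | $D:=duv/(1-x)$ | $u/(1-x)$ | $v/(1-x)$ |

Let $s,s'$ be the values of $s_k$ for $I_\ell=0,1$, and let $t,t'$ be the values of $s_\ell$ for $I_k=0,1$. Then $s'-s=xs'(1-s)$ and $t'-t=xt'(1-t)$. Summing over the four cases,

$$\begin{aligned}\mathbb E_p[s_ks_\ell K_{k\ell}\mid T]&=\pi^2D\{(1-x)(1-s)(1-t)+s(1-t')+t(1-s')+s't'\}\\&=\pi^2D\{1-x(1-s)(1-t)(1-xs't')\}\\&\leqslant\pi^2(D+|D|x).\end{aligned}$$

When $k,\ell\in S$, we have $x=K_{k\ell}^2/\{(1-K_{kk})(1-K_{\ell\ell})\}$. As $\lambda\downarrow0$, therefore, $D\to P_{k\ell}$ and $|D|x\to|P_{k\ell}|\rho_{k\ell}^2$. This also holds if $h_k$ or $h_\ell$ equals 1, because then $P_{k\ell}=0$.

**Conclusion.** Summing all terms and letting $\lambda\downarrow0$,

$$0\leqslant\mathbb E_p\Big[\sum_{k\in S}\frac{\pi h_k(1-h_k)}{1-\pi h_k}+\mathbf 1^\top\boldsymbol P\mathbf 1-\sum_{k\in S}h_k\Big]+\Lambda .$$

By (2), this reads $\mathbb E_p[n_{\rm eff}]\leqslant\mathbb E_p[\sum_{k\in S}e_G(\pi,h_k)]+\Lambda$. The second derivative of $e_G(\pi,h)$ in $h$ is $-2\pi(1-\pi)/(1-\pi h)^3\leqslant-2\pi(1-\pi)$. A Taylor expansion at $\overline\kappa$, whose linear term has mean zero, gives (12). ■

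### A.6 Proof of Result 5.2

Write $e:=n_{\rm eff}/n$ and $e_*:=e_G(\pi_*,\kappa_*)$. By (A1), $\overline\kappa\to\kappa_*$. By (3), $h_k\leqslant\widetilde h_{kk}$ and $\sum_k(\widetilde h_{kk}-h_k)^2\leqslant1$, so (13) is unchanged if $h_k$ replaces $\widetilde h_{kk}$.

**Statements i) and iii).** We first show that $\Lambda=o(n)$. We have $|\rho_{k\ell}|\leqslant1$ and $\sum_{\ell\neq k}P_{k\ell}^2=h_k(1-h_k)$. Hence, for every sample,

$$\sum_{k\neq\ell}|P_{k\ell}|\rho_{k\ell}^2\leqslant\frac12\sum_{k\neq\ell}\Big(\frac{P_{k\ell}^2}{1-h_k}+\frac{P_{k\ell}^2}{1-h_\ell}\Big)\leqslant p .$$

On the event in (A3), relation (3) bounds the same sum by

$$c^{-2}\sum_{k\neq\ell}|P_{k\ell}|^3\leqslant4c^{-2}\Big(p\max_{k\neq\ell}|\widetilde h_{k\ell}|+1\Big).$$

By (A4) and bounded convergence, $\Lambda=o(n)$. Statement i) now follows from (12).

If $\overline G\to1/e_*$ in probability, then $\mathbb E_p[e]\to e_*$, because $e\leqslant|S|/n$ is uniformly integrable. When $\pi_*>0$, inequality (12) then forces (13). This proves iii).

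**Statement ii).** For any functions $\psi_k$ of the sample, Bernoulli sampling satisfies

$$(1-\pi)\,\mathbb E_p\Big[\frac1n\sum_{k\in S}\psi_k(S\setminus\{k\})\Big]=\mathbb E_p\Big[\frac1N\sum_{k\notin S}\psi_k(S)\Big].\tag{18}$$

Let $[\,\cdot\,]_L$ denote truncation to $[-L,L]$, so that $|[r]_L-r|\leqslant r^2/L$. Take $\psi_k(T):=[r_k(T)]_L\,F(T)$, where $F(T):=[n_{\rm eff}(T)/n-e_*]_1$.

Let $\mathcal G$ be the event on which the inequalities in (A3) hold and $|S|\leqslant2n$. For fixed $L$, its complement contributes $o(1)$ to each side of (18). On $\mathcal G$, the deletion formulas of least squares give, for $k\in S$,

$$r_k(S\setminus\{k\})=\frac{r_k}{1-h_k},\qquad n_{\rm eff}(S)-n_{\rm eff}(S\setminus\{k\})=\frac{r_k^2}{1-h_k}.$$

With (15) and (A3), it follows that on $\mathcal G$,

$$\frac1n\sum_{k\in S}r_k(S\setminus\{k\})^2\leqslant\frac2{c^2},\qquad\frac1N\sum_{k\in U}r_k^2\leqslant\frac2c,\qquad\sum_{k\in S}|F(S)-F(S\setminus\{k\})|\leqslant\frac2c .$$

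In (18), we may therefore replace $F(S\setminus\{k\})$ by $F(S)$ at a cost $O(L/n)$. We may then remove the truncation of $r_k$ at a cost $O(1/L)$. By (13), the Cauchy–Schwarz inequality and bounded convergence, we may replace $1-h_k$ by $1-\kappa_*$ at a cost $o(1)$. Using (15), and letting $L\to\infty$ after $n\to\infty$, we obtain

$$\mathbb E_p\Big[\mathbf 1_{\mathcal G}\,F(S)\Big\{\frac{(1-\pi_*)e}{1-\kappa_*}-(1-\pi_*e)\Big\}\Big]\to0 .$$

The expression in braces equals $(e-e_*)/e_*$. Since $[e-e_*]_1(e-e_*)\geqslant\min\{(e-e_*)^2,1\}$, it follows that $e\to e_*$ in probability. ■

### A.7 Proof of Result 5.3

**Step 1: The limit.** Let $c_j\in\{0,1,2\}$ be the number of selected units in pair $j$. The numbers of pairs with $c_j=1$ and $c_j=2$ are $n(1-\pi_*)+o_{\mathbb P}(n)$ and $n\pi_*/2+o_{\mathbb P}(n)$, respectively.

Let $\boldsymbol A:=\sum_jc_j\boldsymbol\zeta_j\boldsymbol\zeta_j^\top$, and let $\boldsymbol A_{(j)}$ omit pair $j$. For a standard Wishart matrix with $\nu$ degrees of freedom and dimension $y\nu+o(\nu)$, $y<1$, the smallest eigenvalue divided by $\nu$ tends to $(1-\sqrt y)^2$ (Silverstein, 1985). Given the $c_j$, each $\boldsymbol A_{(j)}$ dominates such a matrix with $y=\kappa_*/(1-\pi_*/2)<1$. Hence $\|\boldsymbol A_{(j)}^{-1}\|=O_{\mathbb P}(1/n)$.

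We have $\sum_{k\in S}\mathbf z_k=\sum_{j:c_j=1}\pm\boldsymbol\zeta_j$. Given the $c_j$ and $\boldsymbol\zeta_j$, the signs are independent and uniform. The conditional variance of $\mathbf 1^\top\boldsymbol P\mathbf 1$ is at most $2\|\boldsymbol P\|_F^2\leqslant2p$. Therefore

$$\mathbf 1^\top\boldsymbol P\mathbf 1=\sum_{j:c_j=1}\boldsymbol\zeta_j^\top\boldsymbol A^{-1}\boldsymbol\zeta_j+o_{\mathbb P}(n),\qquad p-1=\sum_jc_j\,\boldsymbol\zeta_j^\top\boldsymbol A^{-1}\boldsymbol\zeta_j .\tag{19}$$

Now $\boldsymbol\zeta_j^\top\boldsymbol A^{-1}\boldsymbol\zeta_j=\tau_j/(1+c_j\tau_j)$, where $\tau_j:=\boldsymbol\zeta_j^\top\boldsymbol A_{(j)}^{-1}\boldsymbol\zeta_j$. Given $\boldsymbol A_{(j)}$, the variable $\tau_j$ has mean $\operatorname{tr}\boldsymbol A_{(j)}^{-1}$ and variance $2\operatorname{tr}\boldsymbol A_{(j)}^{-2}=O_{\mathbb P}(1/n)$. This mean differs from $\tau:=\operatorname{tr}\boldsymbol A^{-1}$ by at most $\|\boldsymbol A_{(j)}^{-1}\|$. Thus $\tau_j-\tau=o_{\mathbb P}(1)$.

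The pairs are exchangeable, and the summands in (19) are bounded Lipschitz functions of $\tau_j$. With $\widehat h:=\tau/(1+\tau)$, we get

$$\frac{n_{\rm eff}}n=1-(1-\pi_*)\widehat h+o_{\mathbb P}(1),\qquad\kappa_*=\chi(\widehat h)+o_{\mathbb P}(1),$$

where

$$\chi(h):=(1-\pi_*)h+\frac{\pi_*h}{1+h}.$$

The function $\chi$ is increasing and $\chi(1)=1-\pi_*/2$. Hence $\widehat h$ converges to the root $h\in(0,1)$ of $\chi(h)=\kappa_*$. Solving this quadratic equation gives $1-(1-\pi_*)h=e_M$. With probability tending to one, $\boldsymbol A$ is invertible and $n_{\rm eff}>0$, which is (A1).

**Step 2: The comparisons.** We have $e_G(\pi_*,\kappa_*)=1-(1-\pi_*)h_G$, where $h_G:=\kappa_*/(1-\pi_*\kappa_*)$. By strict convexity of $x\mapsto1/(1+x)$,

$$\chi(h_G)>\frac{h_G}{1+\pi_*h_G}=\kappa_* .$$

Hence $h<h_G$ and $e_M>e_G(\pi_*,\kappa_*)$.

Put $h':=h/(1+h)$, so that $\kappa_*=(1-\pi_*)h+\pi_*h'$ and $0\leqslant h-h'\leqslant1/2$. By Lemma 1 iii),

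$$\{1-\Phi_{\pi_*}(\kappa_*)\}-e_M=(1-\pi_*)\Phi_{\pi_*}(h)+\pi_*\Phi_{\pi_*}(h')-\Phi_{\pi_*}(\kappa_*).\tag{20}$$

By Lemma 1 ii), the right side lies between $0$ and $\min(\pi_*,1/4)\,\pi_*(1-\pi_*)(h-h')^2$. This gives (14). ■

## B Technical lemmas

**Lemma 1.** *The function $\Phi_\pi(h)$ is continuous on $[0,1)\times[0,1]$ and non-increasing in $\pi$. For $h\in(0,1]$:*

*i) $\Phi_\pi(h)\geqslant(1-\pi)h(1+h)/\{1+(1-\pi)h\}$;*

*ii) $0\leqslant\Phi_\pi''(h)\leqslant2\min(\pi,1/4)$;*

*iii) $(1-\pi)\Phi_\pi(h)+\pi\Phi_\pi\{h/(1+h)\}=(1-\pi)h$.*

*Proof.* Continuity and monotonicity are clear from (5). Statement i) is Jensen's inequality, since $\int_0^1t^h\,dt=1/(1+h)$.

Let $\varphi(t):=(1-\pi)/(1-\pi+\pi e^{-t})$. A change of variables and an integration by parts give

$$\Phi_\pi(h)=\int_0^\infty e^{-t/h}\varphi(t)\,dt=(1-\pi)h+\int_0^\infty he^{-t/h}\varphi'(t)\,dt .\tag{21}$$

By the second form, $\Phi_\pi''(h)=\int_0^\infty t^2h^{-3}e^{-t/h}\varphi'(t)\,dt$. Statement ii) follows because $0\leqslant\varphi'=\varphi(1-\varphi)\leqslant\min(\pi,1/4)$. By the first form, the left side of iii) equals

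$$\int_0^\infty e^{-t/h}(1-\pi+\pi e^{-t})\varphi(t)\,dt=(1-\pi)h.\qquad■$$

For a function $\Psi(S,\boldsymbol\theta)$, define

$$(\mathcal T_k\Psi)(S,\boldsymbol\theta):=a_k\Psi(S,\boldsymbol\theta)+(1-a_k)\Psi(S\setminus\{k\},\boldsymbol\theta).\tag{22}$$

By (6), $a_k$ is a function of $\boldsymbol\theta$ alone.

**Lemma 2.** *Under Poisson sampling, for every $\lambda>0$ and every function $F$ of the sample,*

$$\mathbb E\big[F(S)\,\mathbf a^\top\boldsymbol K\mathbf a\big]=\mathbb E\Big[\sum_{k\neq\ell\in S}K_{k\ell}\,\mathcal T_\ell\mathcal T_kF+\sum_{k\in S}K_{kk}\,a_k\,\mathcal T_kF\Big].\tag{23}$$

*As $\lambda\downarrow0$, the right side converges to the same expression with $P_{k\ell}$ in place of $K_{k\ell}$, and with $(\gamma_k)_{k\in S}$ circular complex Gaussian with covariance $\boldsymbol P$ given $S$.*

*Proof.* Up to a constant that depends only on $p$, the density of $\boldsymbol\theta$ given $S=T$ is

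$$f_T(\boldsymbol\theta)=\det\boldsymbol A(T)\,\exp\{-\boldsymbol\theta^*\boldsymbol A(T)\boldsymbol\theta\}.$$

Let $k\notin T$ and $T':=T\cup\{k\}$. The matrix determinant lemma and the Sherman–Morrison formula give, for every $\ell\in U$, including $\ell=k$,

$$f_{T'}=\{1+K_{kk}(T)\}\,e^{-|\gamma_k|^2}f_T,\qquad K_{k\ell}(T')=\frac{K_{k\ell}(T)}{1+K_{kk}(T)}.$$

Moreover,

$$\frac{\mathbb P(S=T')}{\mathbb P(S=T)}=\frac{\pi_k}{1-\pi_k},\qquad\frac{1-a_k}{a_k}=\frac{1-\pi_k}{\pi_k}\,e^{|\gamma_k|^2}.$$

Multiplying these four relations, we obtain

$$\mathbb P(S=T')\,f_{T'}\,K_{k\ell}(T')\,(1-a_k)=\mathbb P(S=T)\,f_T\,K_{k\ell}(T)\,a_k .$$

Multiply by a bounded $\Psi(T,\boldsymbol\theta)$, integrate over $\boldsymbol\theta$, and sum over $T\not\ni k$. Adding $\mathbb E[I_ka_kK_{k\ell}\Psi]$ to both sides gives

$$\mathbb E[I_kK_{k\ell}\,\mathcal T_k\Psi]=\mathbb E[a_kK_{k\ell}\Psi].\tag{24}$$

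For $k=\ell$, apply (24) to $\Psi=a_kF$. For $k\neq\ell$, apply it to $\Psi=a_\ell F$, and then, with the roles of $k$ and $\ell$ exchanged, to $\Psi=I_k\mathcal T_kF$. Summing over $k,\ell\in U$ gives (23).

The right side of (23) involves only sampled units. As $\lambda\downarrow0$, the matrix $(K_{k\ell})_{k,\ell\in S}$, which is also the covariance of $(\gamma_k)_{k\in S}$, tends to $\boldsymbol P$. The $a_k$ are bounded continuous functions of the $\gamma_k$, and there are finitely many samples. The stated limit follows. ■
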